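\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title{\Large\bf Critical gains for finite-time and fixed-time consensus of disturbed parabolic multi-agent systems on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
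This paper is concerned with finite-time consensus (FTC) and fixed-time consensus (FXC) of heat equations with disturbances bounded by $d_{\max}$. We use the controllers of Wang, Li and Huang, which contain a nonlocal power term with parameter $\alpha\in(0,1)$ and a sign term with gain $\bar d$. They were known to reject disturbances on undirected graphs, under a sufficient spectral condition. We allow any weighted directed graph and any bounded domain in $\R^n$. For controllers smoothed in a boundary layer of width $\eps$, we identify a constant $h$, determined by the graph and the layer profile, which is positive exactly when the graph has a spanning tree. If $\bar dh>2d_{\max}$, the disagreement is $O(\eps)$ in the supremum norm after a time independent of $\eps$. If also $\alpha\ge1/2$, limit motions as $\eps\to0$ exist and reach exact FTC or FXC, according to the controller. If $\alpha>1/2$ and $\bar dh<2d_{\max}$, one constant disturbance prevents consensus from every initial state. For $\alpha>1/2$ we also find the critical gain for the class of all Filippov solutions, and we remove the detailed balance hypothesis from the disturbance-free results. On connected undirected graphs the known settling-time bounds hold at the gain $2d_{\max}/h$. The earlier gain is at least $\sqrt2$ times larger, and the ratio is unbounded.

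\medskip
\noindent{\bf Keywords:} Multi-agent systems; finite-time consensus; fixed-time consensus; parabolic equations; directed graphs; critical gain.

\section{Introduction}

A consensus protocol makes the members of a multi-agent system (MAS) agree while each of them measures only its differences with its neighbours. Linear protocols give asymptotic agreement \cite{Ol04,Mo04}. Sign functions and fractional powers give finite-time consensus (FTC) \cite{Co06,Wa10}. An additional superlinear term, as in \cite{Po12}, can make the settling time independent of the initial state; this is fixed-time consensus (FXC).

Sign terms also reject bounded disturbances, provided that their gain is large enough. For ordinary differential equations on undirected graphs, the gain is governed by cuts of the graph; see Ben-Ameur et al. \cite{Be16} and the minimum density of Coraggio et al. \cite{Co21}. Directed graphs are harder, because the sliding motion is not unique. Li, Wang and Li \cite{Li25} recently gave an exact criterion, through their polarization index, for all Filippov solutions of a network of scalar integrators to reach consensus. The criterion can fail on a strongly connected graph even without disturbances, and then raising the gain does not help.

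Less is known for agents governed by parabolic partial differential equations (PDEs). Pilloni et al. \cite{Pi16} obtained asymptotic synchronization by sliding-mode boundary control. Bi et al. \cite{Bi26} obtained input-to-state stability on a directed cycle, again by boundary control. Robust fixed-time stabilization of a single equation in a Hilbert space is treated in \cite{Fe25,La26}. The work closest to ours is that of Wang, Li and Huang \cite{WLH}, who considered
\[
y_{i,t}=ky_{i,xx}+u_i+d_i,\qquad |d_i|\le d_{\max},\qquad i=1,\dots,N,
\]
on an interval, with the controllers \eqref{ctrl} below. Their main results (Theorems 3.1 and 3.2 there) give FTC and FXC when the graph is undirected and connected and the gain of the sign term satisfies
\begin{equation}\label{old}
\bar d\ge d_{\max}\sqrt{2N/\lambda_2(\mathcal L(E))},\qquad E=(a_{ij}^2).
\end{equation}
Here $a_{ij}$ are the edge weights and $\lambda_2(\mathcal L(E))$ is the second Laplacian eigenvalue of $E$. On directed graphs they assume strong connectivity, detailed balance and $d_i\equiv0$.

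We ask on which graphs, and from which gain on, these controllers work. The contributions are as follows, where $\alpha\in(0,1)$ is the parameter in \eqref{ctrl}.

(1) We realize the controllers by a boundary layer of width $\eps\to0$, which is the classical definition of sliding motion \cite{Ut92}. A graph constant $h$ is introduced that is positive exactly when there is a spanning tree. For $\bar dh>2d_{\max}$ the error is uniformly $O(\eps)$ after a finite time (Theorem \ref{tFTC}). If $\alpha\ge1/2$, the fixed-time controller makes this time independent of the initial state (Theorem \ref{tFXC}). For $\alpha>1/2$ the gain $2d_{\max}/h$ cannot be lowered on any graph (Theorem \ref{tnec}). We know of no earlier result of this kind, even for integrators.

(2) For $\alpha>1/2$ we find the critical gain for the class of all Filippov solutions (Theorem \ref{tFil}). This is a parabolic counterpart of \cite{Li25}. It can be infinite when the gain in (1) is finite.

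(3) On strongly connected detail-balanced graphs both gains are given by one cut formula. The settling-time bounds of \cite{WLH} hold for all $\alpha\in(0,1)$ and all $\bar d\ge2d_{\max}/h$ (Theorem \ref{tbal}), a range that contains \eqref{old}. Without disturbances and sign terms, and for $\alpha>1/2$, a spanning tree is necessary and sufficient (Theorem \ref{tfree}).

The quadratic energy argument of \cite{WLH} depends on symmetry. On general graphs we use two other tools. One is a polyhedral function of the states that detects the extreme groups of agents at each point and obeys a maximum principle. The other is a backward heat flow, which reduces the nonlocal terms to a scalar consensus problem.

Section 2 contains the graph constants, the lemmas and the notions of solution. The theorems are proved in Section 3. Section 4 gives examples, and Section 5 lists the cases left open.

{\it Notations.} $\Omega\subset\R^n$ is a bounded domain. The norm and inner product of $L^2=L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the norm of $L^\infty(\Omega)$. We write $v_+=\max\{v,0\}$ and $\osc z=\max_iz_i-\min_iz_i$. The first Dirichlet eigenvalue of $-\Delta$ is $\lambda_1$, with eigenfunction $\phi\ge0$, $\|\phi\|=1$. The Dirichlet heat semigroup preserves positivity and satisfies
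\begin{equation}\label{heat}
\|e^{kt\Delta}f\|\le e^{-k\lambda_1t}\|f\|,\qquad \|e^{kt\Delta}f\|_\infty\le(8\pi kt)^{-n/4}\|f\|.
\end{equation}
Let $\mathcal W$ be the set of $v\in C([0,\infty);L^2)\cap L^2_{\rm loc}((0,\infty);H^1_0)$ with $\partial_tv,\Delta v\in L^2_{\rm loc}((0,\infty);L^2)$. The mild solution of the heat equation with initial value in $L^2$ and source in $L^2_{\rm loc}([0,\infty);L^2)$ belongs to $\mathcal W$ \cite{Br73}.

\section{Preliminaries}

\subsection{Graph theory}

The graph $G$ has vertex set $\V=\{1,\dots,N\}$, $N\ge2$, and weights $a_{ij}\ge0$ with $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$. We put $\Lambda=\max_i\sum_ja_{ij}$ and $S^c=\V\setminus S$.

\begin{definition}
$G$ has a \emph{spanning tree} if some vertex, called a root, has a directed path to every other vertex. A nonempty set $S$ is \emph{closed} if $a_{ij}=0$ for all $i\in S$, $j\notin S$. $G$ is \emph{detail-balanced} if $\omega_ia_{ij}=\omega_ja_{ji}$ for some numbers $\omega_i>0$. In that case we write $\omega(S)=\sum_{i\in S}\omega_i$ and $\cut(S)=\sum_{i\in S,\,j\notin S}\omega_ia_{ij}$. For undirected graphs we take $\omega_i=1$.
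\end{definition}

Fix a \emph{profile} $\sigma:\R\to[-1,1]$, that is, an odd nondecreasing Lipschitz function with $\sigma(v)>0$ for $v>0$ and $\sigma(+\infty)=1$. Examples are $\tanh$ and $\sat(v)=\max\{-1,\min\{v,1\}\}$.

\begin{definition}
For nonempty $S\subset\V$, $z\in\R^S$ and $i\in S$, let
\[
P_i^S(z)=\sum_{j\notin S}a_{ij}+\sum_{j\in S}a_{ij}\sigma(z_i-z_j),
\]
and define
\begin{equation}\label{defh}
m(S)=\sup_{z\in\R^S}\min_{i\in S}P_i^S(z),\qquad h=\min_{\emptyset\ne S\subsetneq\V}\big[m(S)+m(S^c)\big].
\end{equation}
Define also
\begin{equation}\label{defh0}
m_0(S)=\min_{s}\max_{i\in S}\Big[\sum_{j\notin S}a_{ij}+\sum_{j\in S}a_{ij}s_{ij}\Big],\qquad h_0=\min_{S,T}\big[m_0(S)+m_0(T)\big].
\end{equation}
Here $s$ ranges over antisymmetric $S\times S$ matrices with entries in $[-1,1]$, and $S,T$ over disjoint nonempty sets.
\end{definition}

If the agents in $S$ lie above all others, with offsets $z_i$ inside the boundary layer, then $P_i^S(z)$ is the downward pull on agent $i$ per unit gain. The number $m(S)$ is a Collatz--Wielandt number in the sense of nonlinear Perron--Frobenius theory \cite{GG04}.

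\subsection{Critical lemmas}

Part (ii) of the first lemma is proved by the vanishing discount argument that is standard in that theory.

\begin{lemma}\label{lgraph}
\begin{itemize}
\item[(i)] If $\emptyset\ne S'\subset S$, then $m(S')\ge m(S)\ge0$. Hence $m(S)+m(T)\ge h$ for disjoint nonempty $S,T$.
\item[(ii)] $m(S)\le\max_iP_i^S(z)$ for every $z\in\R^S$. There are a nonempty $S'\subset S$ and $z\in\R^{S'}$ with $P_i^{S'}(z)=m(S)$ for all $i\in S'$. Consequently $h_0\le h$.
\item[(iii)] $h>0$ if and only if $G$ has a spanning tree. For any root $i_0$, $h\ge m(\V\setminus\{i_0\})>0$.
\item[(iv)] If $G$ is detail-balanced, then for every profile
\begin{equation}\label{cutformula}
h=h_0=\min_{\emptyset\ne S\subsetneq\V}\frac{\omega(\V)\cut(S)}{\omega(S)\,\omega(S^c)}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $P_i^S(0)\ge0$, and $P_i^{S'}(z|_{S'})\ge P_i^S(z)$ for $i\in S'$ because $\sigma\le1$. The last claim follows from $T\subset S^c$.

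(ii) Given $z,z'\in\R^S$, an index $i$ minimizing $z_i'-z_i$ satisfies $P_i^S(z')\le P_i^S(z)$. This gives the first claim.

Since $P^S$ is bounded and continuous, Brouwer's theorem gives for each $\delta>0$ a solution of $\delta z^\delta+P^S(z^\delta)=0$. Let $M_\delta=\max_iz_i^\delta$. Then $-\delta M_\delta=\min_iP_i^S(z^\delta)\in[-\Lambda,m(S)]$. Along a sequence $\delta\to0$,
\[
-\delta M_\delta\to\lambda\le m(S),\qquad z_i^\delta-M_\delta\to z_i\in[-\infty,0].
\]
The set $S'=\{i:z_i>-\infty\}$ is nonempty. For $i\in S'$, the number $P_i^S(z^\delta)=-\delta z_i^\delta$ tends both to $P_i^{S'}(z)$ and to $\lambda$. By (i) and the first claim, $m(S)\le m(S')\le\lambda$, so $\lambda=m(S)$.

The choice $s_{ij}=\sigma(z_i-z_j)$ gives $m_0(S')\le m(S)$. Applying this to both sides of an optimal partition in \eqref{defh} gives $h_0\le h$.

(iii) If $S$ is closed, then $m(S)\le\max_iP_i^S(0)=0$. Conversely, let $m(S)=0$ and take $S',z$ from (ii). When $z_i$ is maximal, all terms of $P_i^{S'}(z)=0$ are nonnegative and therefore vanish. So the set of these $i$ is a closed subset of $S$.

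A root $i_0$ belongs to every closed set, so $m(\V\setminus\{i_0\})>0$. One side of each partition omits $i_0$, and (i) gives $h\ge m(\V\setminus\{i_0\})$. If there is no spanning tree, two strongly connected components have no incoming edges. They are disjoint closed sets, and (i) gives $h=0$.

(iv) Let $h_c$ be the minimum in \eqref{cutformula}. For antisymmetric $s$ we have $\sum_{i,j\in S}\omega_ia_{ij}s_{ij}=0$. Averaging over $i\in S$ with weights $\omega_i$ therefore gives $m(S)\le\cut(S)/\omega(S)\le m_0(S)$. Thus $h\le h_c$, and for disjoint $S,T$,
\[
m_0(S)+m_0(T)\ge h_c\,\frac{\omega(S^c)+\omega(T^c)}{\omega(\V)}\ge h_c.
\]
Hence $h\le h_c\le h_0\le h$.
\end{proof}

The next lemma is a form of Kato's inequality \cite{Ka72}, followed by a comparison argument.

\begin{lemma}\label{lkato}
Let $y\in\mathcal W^N$ and $F=\partial_ty-k\Delta y$. Let $\Psi(\zeta)=\max_\iota(\ell_\iota\cdot\zeta+c_\iota)$ be a maximum of finitely many affine functions on $\R^N$. Call $\iota$ \emph{active} at $\zeta$ if it attains the maximum. Let $\ell(x,t)$ be the mean of the vectors $\ell_\iota$ over the indices active at $y(x,t)$.
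\begin{itemize}
\item[(i)] For almost every $t$ and every $0\le\varphi\in H_0^1$,
\begin{equation}\label{kato}
\int_\Omega\Big(\varphi\,\partial_t[\Psi(y)]+k\nabla\varphi\cdot\nabla[\Psi(y)]\Big)\,dx\le\int_\Omega\varphi\,\ell\cdot F\,dx .
\end{equation}
\item[(ii)] Suppose that $\Psi(0)\le0$ and that $\ell\cdot F\le-\gamma<0$ almost everywhere on $\{\Psi(y)>0\}$. Then $\Psi(y(t))\le0$ almost everywhere in $\Omega$ for all
\[
t\ge\inf_{t_0\ge0}\big\{t_0+\gamma^{-1}\|e^{kt_0\Delta}\Psi(y(0))_+\|_\infty\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\Psi_\delta(\zeta)=\delta\log\sum_\iota\exp((\ell_\iota\cdot\zeta+c_\iota)/\delta)$ is convex and has bounded first and second derivatives. For bounded $\varphi$, multiply the $i$th equation by $\varphi\,\partial_i\Psi_\delta(y)\in H_0^1$, sum over $i$, and integrate by parts. Dropping the nonnegative Hessian term gives \eqref{kato} with $\Psi_\delta$ in place of $\Psi$ and $\Psi_\delta'(y)$ in place of $\ell$.

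As $\delta\to0$, $\Psi_\delta\to\Psi$ uniformly, and $\Psi_\delta'(y)\to\ell$ pointwise and boundedly. Hence the first derivatives of $\Psi_\delta(y)$ converge in $L^2$ to those of $\Psi(y)$, and \eqref{kato} follows. A general $\varphi$ is reached by truncation.

(ii) Let $b\ge0$ be either a solution of the Dirichlet heat equation, or an affine function of $t$ alone with slope $-\gamma$ or $0$. Put $W=(\Psi(y)-b)_+$. Since $0\le W\le{\rm const}\cdot|y|$, we have $W(t)\in H_0^1$ for almost every $t$. Also $\Psi(y)>0$ where $W>0$. Taking $\varphi=W$ in \eqref{kato} and subtracting the equation of $b$ gives
\[
\frac12\frac{d}{dt}\|W\|^2+k\|\nabla W\|^2\le\int_\Omega W(\ell\cdot F+\gamma)\,dx\le0 .
\]
So the inequality $\Psi(y)\le b$ persists as long as $b\ge0$.

Apply this first to $b=e^{kt\Delta}\Psi(y(0))_+$ on $[0,t_0]$. Next apply it to $b=\|e^{kt_0\Delta}\Psi(y(0))_+\|_\infty-\gamma(t-t_0)$ until this vanishes, and then to $b=0$. The infimum itself is included by continuity of $y$ in $L^2$.
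\end{proof}

The last lemma uses propagation along a spanning tree, as in \cite{Mo04,Lin07}. We need a version for non-Lipschitz couplings.

\begin{lemma}\label{ltree}
Let $G$ have a spanning tree, and let $0<r\le1\le q$ and $c\ge1$. There are $\tau,b_0>0$ and $\theta\in(0,1)$, depending only on $G,r,q,c$, with the following property. Let $z:[0,\tau]\to\R^N$ be absolutely continuous and satisfy, almost everywhere,
\[
\dot z_i=\sum_ja_{ij}g_{ij}(t)\sign(z_j-z_i)+b_i(t),\qquad |z_j-z_i|^q\le g_{ij}\le c|z_j-z_i|^r,\qquad|b_i|\le b_0 .
\]
If $\osc z(0)\le1$, then $\osc z(\tau)\le\theta$.
\end{lemma}

\begin{proof}
Let $a_*$ be the least positive weight. Put $\tau=1/(4c\Lambda)$, $\eta_0=1/4$, and
\[
v_l=\frac{a_*}{2}\Big(\frac{\eta_l}{2}\Big)^q,\qquad
\eta_{l+1}=\min\Big\{\frac{\eta_l}{2},\Big(\frac{v_l}{c\Lambda}\Big)^{1/r},\frac{v_l\tau}{N}\Big\},\qquad
\theta=1-\frac{\eta_N}{2},\qquad b_0=\frac{\eta_N}{4\tau}.
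\]
After a translation and possibly a reflection, $z(0)\in[0,1]^N$ and $z_{i_0}(0)\ge1/2$ at a root $i_0$. The coupling is nonpositive at a maximal coordinate and nonnegative at a minimal one. Hence $-b_0t\le z_i(t)\le1+b_0t$.

Put $X_i=z_i+b_0t\ge0$. Since $z_j-z_i\ge-X_i$, each term $g_{ij}\sign(z_j-z_i)$ is at least $-cX_i^r$. In particular $\dot X_{i_0}\ge-c\Lambda$ whenever $X_{i_0}\le1$. Thus $X_{i_0}\ge\eta_0$ on $[0,\tau]$.

Suppose that $a_{ij}>0$ and $X_j\ge\eta_l$ on $[l\tau/N,\tau]$. On that interval, whenever $X_i\le\eta_{l+1}$,
\[
\dot X_i\ge a_*(\eta_l/2)^q-c\Lambda\eta_{l+1}^r\ge v_l .
\]
So $X_i\ge\eta_{l+1}$ on $[(l+1)\tau/N,\tau]$. Induction along the tree gives $X_i(\tau)\ge\eta_N$ for all $i$. Therefore $\osc z(\tau)\le1-\eta_N+2b_0\tau=\theta$.
\end{proof}

\subsection{Problem formulation}

For $k>0$ and $i\in\V$, consider the MAS
\begin{equation}\label{mas}
\partial_ty_i=k\Delta y_i+u_i+d_i\ \text{ in }\Omega\times(0,\infty),\qquad y_i|_{\partial\Omega}=0,\qquad y_i(0)=y_i^0\in L^2 .
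\end{equation}
A disturbance is any measurable $d=(d_i)$ with $|d_i|\le d_{\max}$. With $\xi_{ij}=y_i-y_j$, the controllers of \cite{WLH} are
\begin{equation}\label{ctrl}
u_i=-\sum_ja_{ij}\Big[\big(\|\xi_{ij}\|^{2\alpha-2}+\mu\|\xi_{ij}\|^{2\beta-2}\big)\xi_{ij}+\bar d\,\sign(\xi_{ij})\Big],
\end{equation}
where $0<\alpha<1<\beta$ and $\bar d\ge0$. The finite-time controller has $\mu=0$ and the fixed-time controller has $\mu=1$. Statements that do not mention $\mu$ apply to both. We write
\[
p=2\alpha-1,\qquad q=2\beta-1,\qquad B=(\bar d\Lambda+d_{\max})|\Omega|^{1/2}.
\]
Disagreement is measured by $D(x,t)=\osc y(x,t)$ and $R(t)=\max_{i,j}\|\xi_{ij}(t)\|$. Since $D^2\le N^{-1}\sum_{i,j}\xi_{ij}^2$,
\begin{equation}\label{DR}
R\le\|D\|\le\sqrt N\,R .
\end{equation}

The feedback \eqref{ctrl} is discontinuous, so solutions must be defined. We treat two standard approaches: making the discontinuous terms set-valued \cite{Fi88}, and smoothing them \cite{Ut92}.

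\begin{definition}
A \emph{Filippov solution} is a function $y\in\mathcal W^N$ that solves \eqref{mas} with $u_i=-\sum_ja_{ij}(\nu_{ij}+\bar ds_{ij})$, where the measurable functions $s_{ij},\nu_{ij}$ satisfy the following almost everywhere.
\begin{itemize}
\item[(i)] $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=\sign(\xi_{ij})$ where $\xi_{ij}\ne0$.
\item[(ii)] $\nu_{ij}(t)=-\nu_{ji}(t)\in L^2$, and $\nu_{ij}=(\|\xi_{ij}\|^{p-1}+\mu\|\xi_{ij}\|^{q-1})\xi_{ij}$ when $\|\xi_{ij}(t)\|>0$.
\item[(iii)] When $\|\xi_{ij}(t)\|=0$, we have $\nu_{ij}(t)=0$ if $\alpha>1/2$ and $\|\nu_{ij}(t)\|\le1$ if $\alpha=1/2$. No bound is imposed if $\alpha<1/2$, since the feedback is then unbounded near $\xi_{ij}=0$.
\end{itemize}
\end{definition}

\begin{definition}
For $\eps>0$, an \emph{$\eps$-solution} is a solution $y\in\mathcal W^N$ of \eqref{mas} with
\begin{gather}
u_i=-\sum_ja_{ij}\big(w_{ij}(t)\,\xi_{ij}+\bar d\,s_{ij}\big),\label{form}\\
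w_{ij}=(\|\xi_{ij}\|^2+\eps)^{\alpha-1}+\mu\|\xi_{ij}\|^{q-1},\qquad s_{ij}=\sigma(\xi_{ij}/\eps).\label{layer}
\end{gather}
A \emph{limit solution} is a limit of $\eps$-solutions with the same $y^0$ and $d$, along a sequence $\eps\to0$, in $L^2$ and locally uniformly in $t\ge0$.
\end{definition}

\begin{definition}
A class of solutions \emph{achieves FTC} if for every $y^0$ there is $t^*$ such that $y_1(t)=\dots=y_N(t)$ for all $t\ge t^*$, all disturbances and all solutions in the class that start at $y^0$. It \emph{achieves FXC} if $t^*$ can be chosen independent of $y^0$.
\end{definition}

For $\alpha>1/2$, the control of a Filippov solution also has the form \eqref{form}, with $w_{ij}=0$ when $\|\xi_{ij}\|=0$.

\subsection{Solvability of MAS \eqref{mas}}

The weights $w_{ij}$ do not depend on $x$, so they commute with the heat flow. This gives the following reduction.

\begin{lemma}\label{ldual}
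Let $y$ solve \eqref{mas} on $[t_0,t_1]$ with a control of the form \eqref{form}, bounded in $L^2$, where $w_{ij}\ge0$ and $|s_{ij}|\le1$. There is an absolutely continuous $z:[t_0,t_1]\to\R^N$ with
\begin{equation}\label{scalar}
\dot z_i=\sum_ja_{ij}w_{ij}(z_j-z_i)+b_i,\qquad|b_i|\le B,\qquad|z_i-z_j|\le\|\xi_{ij}\|,\qquad\osc z(t_1)=R(t_1).
\end{equation}
Moreover,
\begin{equation}\label{apriori}
R(t_1)\le R(t_0)+2B\min\{t_1-t_0,\ (k\lambda_1)^{-1}\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\psi$ with $\|\psi\|=1$ and $\max_{i,j}\langle\xi_{ij}(t_1),\psi\rangle=R(t_1)$. Put $z_i(t)=\langle y_i(t),e^{k(t_1-t)\Delta}\psi\rangle$. Duhamel's formula gives $\dot z_i=\langle u_i+d_i,e^{k(t_1-t)\Delta}\psi\rangle$. By \eqref{heat} we obtain \eqref{scalar}, and in fact $|b_i|\le Be^{-k\lambda_1(t_1-t)}$. The coupling is nonpositive at a maximal coordinate and nonnegative at a minimal one. So $\frac d{dt}\osc z\le2\max_i|b_i|$ almost everywhere, and integration gives \eqref{apriori}.
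\end{proof}

\begin{proposition}\label{pexist}
For every graph, $y^0$, $d$ and $\eps>0$, there is a unique $\eps$-solution. If $\alpha\ge1/2$, every sequence $\eps\to0$ has a subsequence that yields a limit solution, and every limit solution is a Filippov solution. These statements remain true if $s_{ij}=\sigma(\xi_{ij}/\eps+o_{ij})$ in \eqref{layer}, with constants $o_{ij}=-o_{ji}$.
\end{proposition}

\begin{proof}
The feedback \eqref{form}--\eqref{layer} is Lipschitz on bounded subsets of $(L^2)^N$. The contraction principle gives a unique maximal mild solution. By \eqref{apriori}, $R$ is bounded independently of $t$ and $\eps$. Hence $u$ stays bounded in $L^2$, and the solution is global and lies in $\mathcal W^N$.

Let $\alpha\ge1/2$, so that $p\ge0$. Then $\|w_{ij}\xi_{ij}\|\le R^p+R^q$, and the bound on $u$ is independent of $\eps$. The functions $y_i-e^{kt\Delta}y_i^0$ are thus bounded in $H^1(0,t_1;L^2)\cap L^\infty(0,t_1;H_0^1)$ for every $t_1$. The Rellich and Arzel\`a--Ascoli theorems give a convergent subsequence.

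Along a further subsequence, $s_{ij}$ and $w_{ij}\xi_{ij}$ converge weakly in $L^2(\Omega\times(0,t_1))$ for every $t_1$, and $y$ converges almost everywhere. The weak limits are antisymmetric. Where the limit $\xi_{ij}(x,t)$ is nonzero, $s_{ij}$ tends to its sign. When the limit $\|\xi_{ij}(t)\|$ is nonzero, $w_{ij}\xi_{ij}$ tends in $L^2$ to the required value. At the other times the term with $\mu$ tends to zero. The remaining term tends to zero if $p>0$, and it stays in the unit ball if $p=0$. So the limit is a Filippov solution. Constant offsets affect none of these steps.
\end{proof}

\section{Main results}

We first treat the boundary-layer realization on an arbitrary directed graph.

\begin{theorem}\label{tFTC}
Suppose that $G$ has a spanning tree, $0<\alpha<1$ and $\bar d>2d_{\max}/h$. Fix $0<\gamma<\bar dh-2d_{\max}$ and put
\begin{equation}\label{tstar}
t^*=\inf_{t_0\ge0}\big\{t_0+\gamma^{-1}\|e^{kt_0\Delta}D(\cdot,0)\|_\infty\big\}<\infty .
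\end{equation}
There are $C,\eps_0>0$ such that, for every disturbance and every $\eps\le\eps_0$, the $\eps$-solution satisfies
\begin{equation}\label{Oeps}
\max_{i,j}\|y_i(t)-y_j(t)\|_\infty\le C\eps
\end{equation}
for all $t\ge t^*$. The constant $C$ is independent of $y^0$, and $\eps_0$ depends on $y^0$ only through an upper bound for $R(0)$. In particular the limit solutions, which exist at least for $\alpha\ge1/2$, achieve FTC by the time $t^*$.
\end{theorem}

\begin{proof}
We perturb $\max_iy_i$ by correctors of size $\eps$, in the spirit of the perturbed test function method \cite{Ev89}. The correct perturbation depends on the set $S$ of agents near the top, and this set varies with $(x,t)$. We therefore include the choice of $S$ in the maximum.

\emph{Step 1: a corrected maximum.} Let $\kappa=1+(2N+1)\Lambda$ and $\chi=\bar dh-2d_{\max}-\gamma>0$. Choose $\eta\in(0,1/N)$ with $4\bar d\kappa\eta\le\chi$. For each nonempty $S\subset\V$ choose $z^S\in\R^S$ with
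\[
\min_{i\in S}P_i^S(z^S)\ge m(S)-\eta,\qquad\min_{i\in S}z_i^S=0 .
\]
Take $Z>0$ larger than all $z_i^S$ and such that $\sigma(Z)\ge1-\eta$. Let $K=Z+Z/\eta$. For $\zeta\in\R^N$ define
\[
\Theta(\zeta)=\max_{S,\ i\in S}\Theta_{S,i}(\zeta),\qquad
\Theta_{S,i}(\zeta)=(1-\eta|S|)(\zeta_i-z_i^S)+\eta\sum_{j\in S}(\zeta_j+K).
\]
The gradient $\ell_{S,i}$ of $\Theta_{S,i}$ is a probability vector supported in $S$. Let $M=\max_j\zeta_j$, and let $(S,i)$ be active at $\zeta$. We claim that
\begin{align}
&\zeta_i-\zeta_j\ge z_i^S-z_j^S\quad(j\in S),\qquad\zeta_i-\zeta_j\ge Z\quad(j\notin S),\label{c1}\\
&M\le\Theta(\zeta)\le M+K,\qquad M-\zeta_j\le NK\quad(j\in S).\label{c2}
\end{align}
The first inequality in \eqref{c1} follows from $\Theta_{S,i}\ge\Theta_{S,j}$. For $j\notin S$,
\[
0\ge\Theta_{S\cup\{j\},i}(\zeta)-\Theta_{S,i}(\zeta)\ge\eta(\zeta_j+K-\zeta_i)-Z,
\]
which is the second. Taking the singleton of a maximal coordinate shows that $\Theta\ge M$. For each $j\in S$,
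\[
\Theta(\zeta)=\Theta_{S,i}(\zeta)\le M+\eta NK-\eta(M-\zeta_j).
\]
These two bounds give \eqref{c2}.

\emph{Step 2: the drift of the corrected maximum.} Let $y$ be the $\eps$-solution and $\zeta=y(x,t)/\eps$. Then $F=\partial_ty-k\Delta y$ is given by
\begin{equation}\label{Fsplit}
F_j=d_j-\bar dQ_j+f_j,\qquad Q_j=\sum_la_{jl}s_{jl},\qquad f_j=\sum_la_{jl}w_{jl}(y_l-y_j),
\end{equation}
with $s_{jl}=\sigma(\zeta_j-\zeta_l)$. Let $(S,i)$ be active at $\zeta$. By \eqref{c1} and the monotonicity of $\sigma$, we have $Q_i\ge P_i^S(z^S)-\eta\Lambda$. Since $|Q_j|\le\Lambda$,
\[
\ell_{S,i}\cdot Q=Q_i+\eta\sum_{j\in S}(Q_j-Q_i)\ge m(S)-\kappa\eta .
\]
By \eqref{apriori}, all weights $w_{jl}$ are bounded by
\[
\bar w=\eps^{\alpha-1}+\mu\big(R(0)+2B/(k\lambda_1)\big)^{q-1}.
\]
So \eqref{c2} gives $f_j\le\Lambda NK\eps\bar w$ for $j\in S$. As $\alpha>0$, we can choose $\eps_0$ such that $4\Lambda NK\eps\bar w\le\chi$ for $\eps\le\eps_0$. Then
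\begin{equation}\label{top}
\ell_{S,i}\cdot F\le d_{\max}-\bar d\,m(S)+\chi/2 .
\end{equation}
Since $\sigma$ is odd, $-y$ is the $\eps$-solution for the data $-y^0,-d$. Hence each $(T,j)$ active at $-\zeta$ satisfies
\begin{equation}\label{bottom}
-\ell_{T,j}\cdot F\le d_{\max}-\bar d\,m(T)+\chi/2 .
\end{equation}

\emph{Step 3: comparison.} Define
\[
\Psi(y)=\eps\big[\Theta(y/\eps)+\Theta(-y/\eps)-2(N+1)K\big].
\]
This is a maximum of affine functions, and its active gradients are the vectors $\ell_{S,i}-\ell_{T,j}$ of Step 2. By \eqref{c2},
\begin{equation}\label{sandwich}
D-2(N+1)K\eps\le\Psi(y)\le D-2NK\eps .
\end{equation}
In particular $\Psi(0)\le0$ and $\Psi(y^0)_+\le D(\cdot,0)$.

Where $\Psi(y)>0$ we have $\osc\zeta>2NK$. No coordinate is then within $NK$ of both the maximum and the minimum, so $S\cap T=\emptyset$ by \eqref{c2}. Adding \eqref{top} and \eqref{bottom} and using Lemma \ref{lgraph}(i), we obtain
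\[
(\ell_{S,i}-\ell_{T,j})\cdot F\le2d_{\max}-\bar dh+\chi=-\gamma .
\]
Lemma \ref{lkato}(ii) gives $\Psi(y(t))\le0$ for $t\ge t^*$, and $t^*$ is finite by \eqref{heat}. Now \eqref{sandwich} gives \eqref{Oeps} with $C=2(N+1)K$. Letting $\eps\to0$ proves the last assertion.
\end{proof}

\begin{remark}
The choice $t_0=0$ gives $t^*\le\|D(\cdot,0)\|_\infty/\gamma$. By \eqref{heat}, the choice $t_0=1+(k\lambda_1)^{-1}\log(1+R(0))$ gives
\[
t^*\le(k\lambda_1)^{-1}\log(1+R(0))+O(1).
\]
The finite-time bound in \cite{WLH} grows like $R(0)^{2-2\alpha}$.
\end{remark}

\begin{remark}\label{rlin}
For $\sigma=\sat$, one linear system gives an admissible gain. Take a root $i_0$ and solve $\sum_ja_{ij}(v_i-v_j)=1$ for $i\ne i_0$, with $v_{i_0}=0$. The system is nonsingular because $i_0$ is a root. Let $H=\max\{|v_i-v_j|:a_{ij}>0\}$. The choice $z=v/H$ in \eqref{defh} gives $m(\V\setminus\{i_0\})\ge1/H$. So any $\bar d>2Hd_{\max}$ satisfies the hypothesis of Theorem \ref{tFTC}.
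\end{remark}

\begin{theorem}\label{tFXC}
Suppose that $G$ has a spanning tree, $\mu=1$, $1/2\le\alpha<1$ and $0<\gamma<\bar dh-2d_{\max}$. Take $\tau,\theta,b_0$ from Lemma \ref{ltree} with $r=1$ and $c=2^{q-1}$. Choose $R_*>0$ with
\begin{equation}\label{Rstar}
2B\tau\le R_*^q,\qquad B+\Lambda(2R_*)^p\le b_0R_*^q,
\end{equation}
and put
\begin{equation}\label{Tmax}
T_{\max}=\frac{\tau R_*^{1-q}}{1-\theta^{q-1}}+1+\frac{\sqrt N\,R_*}{\gamma\,(8\pi k)^{n/4}} .
\end{equation}
Then \eqref{Oeps} holds for all $t\ge T_{\max}$ and $\eps\le\eps_0$, with $C$ and $\eps_0$ independent of $y^0$ and $d$. In particular the limit solutions achieve FXC by the time $T_{\max}$.
\end{theorem}

\begin{proof}
Suppose that $\rho=R(t_0)\ge R_*$, and let $t_1=t_0+\tau\rho^{1-q}$. Since $0\le p<q$, the inequalities \eqref{Rstar} hold with $\rho$ in place of $R_*$. By \eqref{apriori}, $R\le2\rho$ on $[t_0,t_1]$.

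Take $z$ from Lemma \ref{ldual} and put $\tilde z(t)=\rho^{-1}z(t_0+\rho^{1-q}t)$ for $t\in[0,\tau]$. We keep the part $\|\xi_{ij}\|^{q-1}$ of $w_{ij}$ as the coupling and move the other part into the perturbation. Then $\tilde z$ solves the equation of Lemma \ref{ltree} with
\[
g_{ij}=\big(\|\xi_{ij}\|/\rho\big)^{q-1}|\tilde z_j-\tilde z_i|
\]
and a perturbation bounded by $\rho^{-q}(B+\Lambda(2\rho)^p)\le b_0$. From $|\tilde z_j-\tilde z_i|\le\|\xi_{ij}\|/\rho\le2$ we get
\[
|\tilde z_j-\tilde z_i|^q\le g_{ij}\le2^{q-1}|\tilde z_j-\tilde z_i| .
\]
Also $\osc\tilde z(0)\le1$. Lemma \ref{ltree} gives $R(t_1)\le\theta\rho$.

Start at time $0$ and repeat this step as long as $R\ge R_*$. The starting values $\rho_0,\dots,\rho_J$ of the steps satisfy $\rho_{J-l}\ge\theta^{-l}R_*$. Hence $R<R_*$ at some time not exceeding
\[
\tau\sum_l\rho_l^{1-q}\le\frac{\tau R_*^{1-q}}{1-\theta^{q-1}} .
\]
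Apply Theorem \ref{tFTC} from that time on, with $t_0=1$ in \eqref{tstar}. The bounds \eqref{heat} and \eqref{DR} give \eqref{Tmax}.
\end{proof}

The gain condition in these two theorems is sharp when $\alpha>1/2$. This is the range in which the nonlocal term of \eqref{ctrl} is continuous.

\begin{theorem}\label{tnec}
Let $G$ be any graph, $1/2<\alpha<1$ and $\bar dh<2d_{\max}$. There are a disturbance, constant in $x$ and $t$, and a number $r_0>0$ such that
\begin{equation}\label{fail}
\max_{t\le t'\le t+1}R(t')\ge r_0\qquad\text{for all }t\ge0 .
\end{equation}
This holds for every initial state, every $\eps$-solution and every limit solution.
\end{theorem}

\begin{proof}
Let $S$ attain the minimum in \eqref{defh}. Put $d_i=d_{\max}$ on $S$ and $d_i=-d_{\max}$ on $S^c$. By Lemma \ref{lgraph}(ii), there are nonempty $S'\subset S$, $T'\subset S^c$ and vectors $z,z'$ with
\[
P_i^{S'}(z)=m(S)\quad(i\in S'),\qquad P_j^{T'}(z')=m(S^c)\quad(j\in T').
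\]
Normalize them by $\max z=\max z'=0$. For an $\eps$-solution consider
\[
\Psi(y)=\max_{i\in S',\,j\in T'}\big[y_j-y_i+\eps(z_i+z_j')\big].
\]
The normalization gives $\Psi(0)=0$ and $|\Psi(y)|\le D$.

If $(i,j)$ is active, then $y_i-y_l\le\eps(z_i-z_l)$ for $l\in S'$, and $y_l-y_j\le\eps(z_j'-z_l')$ for $l\in T'$. In the notation \eqref{Fsplit}, it follows that
\begin{equation}\label{Qbound}
Q_i\le m(S),\qquad-Q_j\le m(S^c).
\end{equation}
Therefore $F_j-F_i\le-(2d_{\max}-\bar dh)+\sum_l|f_l|$, where $\|f_l\|\le\Lambda(R^p+R^q)$.

Let $Y(t)=\langle\Psi(y(t)),\phi\rangle$, so that $|Y|\le\sqrt NR$. Since $\Psi(y(t))\in H_0^1$, the inequality \eqref{kato} with $\varphi=\phi$ gives
\[
\dot Y+k\lambda_1Y\le-(2d_{\max}-\bar dh)\int_\Omega\phi\,dx+N\Lambda(R^p+R^q).
\]
Integrate over $[t,t+1]$, and let $\rho$ be the maximum of $R$ there. Then
\[
0<(2d_{\max}-\bar dh)\int_\Omega\phi\,dx\le N\Lambda(\rho^p+\rho^q)+(2+k\lambda_1)\sqrt N\rho .
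\]
Because $p>0$, this forces $\rho\ge r_0$ with $r_0>0$ independent of $t$, $y^0$ and $\eps$. The bound passes to limit solutions by uniform convergence.
\end{proof}

\begin{corollary}
Let $1/2<\alpha<1$ and $d_{\max}>0$. On every directed graph, the infimum of the gains for which the limit solutions achieve FTC is $2d_{\max}/h$. For $\mu=1$ the same is true of FXC. This number is finite if and only if $G$ has a spanning tree.
\end{corollary}

We now pass to the larger class of all Filippov solutions. The first half of the next proof follows the idea of \cite{Li25} that tied extreme agents share one velocity. In \cite{Li25} the values $s_{ij}$ and $s_{ji}$ are independent at a tie, whereas here they are opposite, so the graph constants differ.

\begin{theorem}\label{tFil}
Let $G$ be any graph, $1/2<\alpha<1$ and $\gamma=\bar dh_0-2d_{\max}$.
\begin{itemize}
\item[(i)] If $\gamma>0$, the Filippov solutions achieve FTC by the time \eqref{tstar}. For $\mu=1$ they achieve FXC by the time \eqref{Tmax}.
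\item[(ii)] If $\gamma<0$, there is a constant disturbance such that, from every initial state, some Filippov solution satisfies \eqref{fail}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The weak derivatives of a Sobolev function vanish almost everywhere on its zero set \cite[Lemma 7.7]{GT}. By interior regularity, $\xi_{ij}(t)\in H^2_{\rm loc}(\Omega)$ for almost every $t$. Applying this fact once in $t$ and twice in $x$ shows that $F=\partial_ty-k\Delta y$ satisfies $F_i=F_j$ almost everywhere on $\{y_i=y_j\}$.

At a point with $D>0$, let $S$ and $T$ be the disjoint sets of maximal and minimal coordinates. For $i\in S$ we have $f_i\le0$, so
\[
F_i\le d_{\max}-\bar d\Big[\sum_{j\notin S}a_{ij}+\sum_{j\in S}a_{ij}s_{ij}\Big].
\]
The left side is the same for all $i\in S$. Hence it is at most $d_{\max}-\bar d\,m_0(S)$. Similarly $-F_j\le d_{\max}-\bar d\,m_0(T)$ for $j\in T$. Thus $F_i-F_j\le-\gamma$, and Lemma \ref{lkato}(ii) with $\Psi(\zeta)=\max_{i,j}(\zeta_i-\zeta_j)$ gives FTC.

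Since $h\ge h_0>0$, $G$ has a spanning tree. The argument that gave $R<R_*$ in Theorem \ref{tFXC} applies unchanged to Filippov solutions, and FXC follows.

(ii) Let $S,T$ and matrices $s^S,s^T$ attain the minima in \eqref{defh0}. Put $o=s^S$ on $S\times S$, $o=-s^T$ on $T\times T$, and $o=0$ elsewhere. Take $d_i=d_{\max}$ on $S$ and $d_i=-d_{\max}$ on $S^c$. Consider the $\eps$-solutions with $s_{ij}=\sat(\xi_{ij}/\eps+o_{ij})$, and let $\Psi(y)=\max_{i\in S,\,j\in T}(y_j-y_i)$.

For an active pair $(i,j)$ we have $s_{il}\le s^S_{il}$ for $l\in S$ and $-s_{jl}\le s^T_{jl}$ for $l\in T$. So \eqref{Qbound} is replaced by $Q_i\le m_0(S)$ and $-Q_j\le m_0(T)$. The rest of the proof of Theorem \ref{tnec}, with $h_0$ in place of $h$, gives \eqref{fail} uniformly in $\eps$. By Proposition \ref{pexist}, a subsequence converges to a Filippov solution, which inherits \eqref{fail}.
\end{proof}

On the graphs considered in \cite{WLH}, the critical gain itself is admissible and no restriction on $\alpha$ is needed. We use the energy of \cite{WLH}, but estimate the disturbance by cuts, in the spirit of \cite{Be16,Co21}. For a strongly connected detail-balanced graph, put
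\[
\delta_i=y_i-\frac1{\omega(\V)}\sum_j\omega_jy_j,\qquad\mathbb V=\sum_i\omega_i\|\delta_i\|^2,\qquad
C_r=\bigg(\min_{\substack{\zeta\ne0\\ \omega\cdot\zeta=0}}\frac{\sum_{i,j}(\omega_ia_{ij})^{1/r}(\zeta_i-\zeta_j)^2}{\sum_i\omega_i\zeta_i^2}\bigg)^{r}>0 .
\]

\begin{theorem}\label{tbal}
Suppose that $G$ is strongly connected and detail-balanced, $0<\alpha<1$ and $\bar d\ge2d_{\max}/h$, with $h$ given by \eqref{cutformula}. Then every Filippov solution is in consensus for
\[
t\ge\frac{\mathbb V(0)^{1-\alpha}}{C_\alpha(1-\alpha)} .
\]
If $\mu=1$, it is also in consensus for
\[
t\ge\frac1{C_\alpha(1-\alpha)}+\frac{N^{2\beta-2}}{C_\beta(\beta-1)} .
\]
If $\alpha>1/2$, the condition $\bar d\ge2d_{\max}/h$ is also necessary for FTC.
\end{theorem}

\begin{proof}
Fix $(x,t)$ and let $S_v=\{i:y_i>v\}$. Then $\delta_i=\int_\R\big(\mathbf 1_{S_v}(i)-\omega(S_v)/\omega(\V)\big)\,dv$. By \eqref{cutformula},
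\begin{equation}\label{coarea}
\sum_i\omega_i|\delta_i|\le\int_\R\frac{2\,\omega(S_v)\,\omega(S_v^c)}{\omega(\V)}\,dv\le\frac2h\int_\R\cut(S_v)\,dv=\frac1h\sum_{i,j}\omega_ia_{ij}|\xi_{ij}| .
\end{equation}
Using $\sum_i\omega_i\delta_i=0$, detailed balance, and the antisymmetry of $\nu_{ij}$ and $s_{ij}$, we get
\begin{align*}
\dot{\mathbb V}={}&-2k\sum_i\omega_i\|\nabla\delta_i\|^2-\sum_{i,j}\omega_ia_{ij}\big(\|\xi_{ij}\|^{2\alpha}+\mu\|\xi_{ij}\|^{2\beta}\big)\\
&+\int_\Omega\Big(2\sum_i\omega_i\delta_id_i-\bar d\sum_{i,j}\omega_ia_{ij}|\xi_{ij}|\Big)dx .
\end{align*}
The last integrand is nonpositive by \eqref{coarea}. For $N^2$ nonnegative numbers $X_{ij}$ one has $\sum X_{ij}^\alpha\ge(\sum X_{ij})^\alpha$ and $\sum X_{ij}^\beta\ge N^{2-2\beta}(\sum X_{ij})^\beta$. Apply these to $X_{ij}=(\omega_ia_{ij})^{1/r}\|\xi_{ij}\|^2$, with $r=\alpha$ and $r=\beta$ respectively. This gives
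\[
\dot{\mathbb V}\le-C_\alpha\mathbb V^\alpha-\mu N^{2-2\beta}C_\beta\mathbb V^\beta .
\]
Integrating with the first term alone gives the first bound. Using the second term while $\mathbb V\ge1$ and the first term afterwards gives the second bound. Necessity follows from Theorem \ref{tnec} and Proposition \ref{pexist}.
\end{proof}

\begin{remark}
For undirected graphs, these settling times are those of Theorems 3.1 and 3.2 in \cite{WLH}. To compare the gains, test $\lambda_2(\mathcal L(E))$ with the centred indicator of a set $S$ that is optimal in \eqref{cutformula}:
\[
\lambda_2(\mathcal L(E))\le\frac{N\sum_{i\in S,\,j\notin S}a_{ij}^2}{|S||S^c|}\le\frac{N\cut(S)^2}{|S||S^c|}=\frac{h^2|S||S^c|}{N}\le\frac{Nh^2}{4} .
\]
So the right side of \eqref{old} is at least $\sqrt2$ times $2d_{\max}/h$. On the complete graph with unit weights, \eqref{old} requires $\bar d\ge\sqrt2\,d_{\max}$, while $\bar d\ge2d_{\max}/N$ is enough.
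\end{remark}

Finally we consider the controllers without the sign term. Theorems 3.3 and 3.4 of \cite{WLH} treat them under strong connectivity and detailed balance.

\begin{theorem}\label{tfree}
Let $d_{\max}=\bar d=0$ and $1/2<\alpha<1$. The Filippov solutions achieve FTC if and only if $G$ has a spanning tree. In that case take $\tau,\theta$ from Lemma \ref{ltree} with $r=p$ and $c=2$. The settling time is at most
\[
\frac{\tau R(0)^{1-p}}{1-\theta^{1-p}}\quad\text{if }\mu=0,\qquad\qquad
\frac{\tau}{1-\theta^{1-p}}+\frac{\tau}{1-\theta^{q-1}}\quad\text{if }\mu=1 .
\]
In particular, FXC holds for $\mu=1$.
\end{theorem}

\begin{proof}
Let $G$ have a spanning tree. Since $B=0$, $R$ is nonincreasing by \eqref{apriori}. Suppose that $\rho=R(t_0)>0$. Let $e=q$ if $\mu=1$ and $\rho>1$, and let $e=p$ otherwise. Take $z$ from Lemma \ref{ldual} with $t_1=t_0+\tau\rho^{1-e}$. Then $\tilde z(t)=\rho^{-1}z(t_0+\rho^{1-e}t)$ solves the equation of Lemma \ref{ltree} with $b_i=0$ and
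\[
g_{ij}=\big(\rho^{p-e}\varrho_{ij}^{\,p-1}+\mu\rho^{q-e}\varrho_{ij}^{\,q-1}\big)|\tilde z_j-\tilde z_i|,\qquad\varrho_{ij}=\|\xi_{ij}\|/\rho,
\]
where $g_{ij}=0$ if $\varrho_{ij}=0$. Both coefficients $\rho^{p-e}$ and $\mu\rho^{q-e}$ are at most $1$, and one of them equals $1$. Since $|\tilde z_j-\tilde z_i|\le\varrho_{ij}\le1$,
\[
|\tilde z_j-\tilde z_i|^q\le g_{ij}\le2|\tilde z_j-\tilde z_i|^p .
\]
Hence $R(t_1)\le\theta\rho$. We iterate as in Theorem \ref{tFXC}. The steps with $e=q$ take at most $\tau/(1-\theta^{q-1})$ in total. The steps with $e=p$, starting from a value $\rho$, drive $R$ to zero within the time $\tau\rho^{1-p}/(1-\theta^{1-p})$. This proves both bounds.

If there is no spanning tree, take disjoint closed sets $S,T$. Let $y_i^0=\phi$ on $S$ and $y_i^0=0$ elsewhere. By uniqueness, every $\eps$-solution has $y_i=e^{-k\lambda_1t}\phi$ on $S$ and $y_i=0$ on $T$. Any limit solution is then a Filippov solution that never reaches consensus.
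\end{proof}

\section{Illustrative examples}

The constants below are computed from their definitions, without simulation. Statements that a gain is critical refer to $1/2<\alpha<1$ and $d_{\max}>0$.

\medskip
\noindent\textbf{Example 1.} The first example of \cite{WLH} is a path with three vertices and unit weights, and its disturbances have $d_{\max}=3$. Condition \eqref{old} requires $\bar d\ge3\sqrt6\approx7.35$. Formula \eqref{cutformula} gives $h=3/2$, so $\bar d=4$ yields the same settling-time bounds.

The second example of \cite{WLH} has
\[
(a_{ij})=\begin{pmatrix}0&1&1\\2&0&1\\4&2&0\end{pmatrix},\qquad\omega=(1,\tfrac12,\tfrac14),
\]
and is treated there without disturbances. The three cuts in \eqref{cutformula} give $14/3$, $21/5$ and $7$. So disturbances are rejected on this graph too, and the critical gain is $10d_{\max}/21$.

\medskip
\noindent\textbf{Example 2.} The directed cycle with $N\ge3$ vertices and unit weights is not detail-balanced. A proper nonempty set $S$ is a union of arcs, and the first vertex of each arc has pull $1$. Thus $m_0(S)=1$. Letting $z$ increase along each arc by large steps shows that $m(S)=1$ as well. Hence $h=h_0=2$. The critical gain is $d_{\max}$ for both classes of solutions and for every $N$.

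\medskip
\noindent\textbf{Example 3.} Let $N=4$, with $a_{14}=a_{21}=a_{32}=1$, $a_{13}=2$ and all other weights zero. Vertex $4$ is a root and $m(\{4\})=0$. By Lemma \ref{lgraph}(iii), $h=m(S)$ with $S=\{1,2,3\}$.

For $z=(0,v,2v)$ the three pulls are $1-2\sigma(2v)$, $\sigma(v)$ and $\sigma(v)$. They agree when $\sigma(v)+2\sigma(2v)=1$, and then $h=\sigma(v)$ by Lemma \ref{lgraph}(ii). For $\sigma=\sat$ this gives $h=1/5$, so the critical gain for limit solutions is $10d_{\max}$. For $\sigma=\tanh$ it gives $h+4h/(1+h^2)=1$, so $h\approx0.207$. Thus $h$ can depend on the profile.

On the other hand, $s_{21}=s_{32}=0$ and $s_{13}=-1/2$ give $m_0(S)\le0$, and so $h_0\le0$. By Theorem \ref{tFil}, no gain makes all Filippov solutions reach consensus. For $\bar d>10d_{\max}$, none of the solutions that fail to do so is a limit of $\eps$-solutions with $\sigma=\sat$.

\section{Conclusions}

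For $1/2<\alpha<1$ and $d_{\max}>0$, we have determined the critical gain of the controllers of \cite{WLH} on every directed graph and every bounded domain. Under a boundary-layer realization it equals $2d_{\max}/h$, and it is finite exactly when the graph has a spanning tree. For all Filippov solutions it equals $2d_{\max}/h_0$ if $h_0>0$ and is infinite otherwise. On strongly connected detail-balanced graphs the two values agree, and the critical value is itself admissible.

Several cases are not settled here. Without detailed balance, we do not treat the gain exactly at its critical value when $d_{\max}>0$, nor FXC for $\alpha<1/2$. For $\alpha\le1/2$ our gain conditions are only shown to be sufficient. We do not prove that limit solutions are unique, or that limit or Filippov solutions exist for $\alpha<1/2$. The constants of Lemma \ref{ltree} are explicit but conservative, and sharper settling times on general graphs would be useful.

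\end{document}
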